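\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\GapL}{\mathsf{GapL}}
\newcommand{\Pyr}{\mathsf{Pyramid}}
\DeclareMathOperator{\poly}{poly}

\title{The Scale Schedule Is a Program:\\
Repeated Up-Interpolation Is as Hard as the Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known $\TC^0$ simulation of the Visual AutoRegressive (VAR) model assumes
a constant number of scales. We drop this assumption and determine the
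complexity of the model's up-interpolation layers, whose only free parameter
is the list of map sizes. With $n$ tokens in total, these layers stay in
uniform $\TC^0$ for any polylogarithmic number of scales. With $n^\epsilon$
scales, evaluating them is complete for $\GapL$, the class of the integer
determinant. Completeness holds for every rational piecewise polynomial kernel
with at least two taps, including bilinear and bicubic interpolation. It needs
one channel, polynomial precision and a fixed start map, which for the
standard kernels with zero padding can be a single token. The whole instance
is encoded in the sizes. We also construct fixed schedules whose layers are in
non-uniform $\TC^0$, but not in uniform $\TC^0$ unless $\mathsf{PSPACE}$
equals the counting hierarchy.
\end{abstract}

\tableofcontents

\section{Introduction}

Many image generators work from coarse to fine. The Visual AutoRegressive
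(VAR) model \cite{tjy24} produces token maps of sizes
$h_0<h_1<\dots<h_m$ and moves between them by interpolation. The designer
chooses this list, which we call the \emph{scale schedule}. Consecutive sizes
need not divide one another: the original model uses
$1,2,3,4,5,6,8,10,13,16$.

Ke, Li, Liang, Shi and Song \cite{kll25} formalize VAR as a stack that starts
from one token and alternates up-interpolation with Transformer blocks. They
place it in uniform $\TC^0$ when $m=O(1)$ and the precision is polynomial in
the number $n$ of tokens. But $m$ grows with the resolution. It is
$\Theta(\log n)$ for a geometric schedule and can reach $\Theta(n^{1/3})$ for
a slowly growing one. Extra attention layers are known to add power, under
standard conjectures. Up-interpolation seems harmless by comparison, since it
is linear and local and learns nothing. We test this impression:
\begin{center}
{\it How much can the scale schedule compute on its own?}
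\end{center}

We keep only the up-interpolation layers of the stack and treat the schedule
as input. The simulation of \cite{kll25} then has depth $O(m)$. This gives
$\TC^1$ for geometric schedules and $\mathsf P$ in general, and we know of no
earlier lower bound. Our results are as follows.
\begin{itemize}
\item For $m\le\poly(\log n)$, all tokens can be computed exactly in uniform
$\TC^0$ (Theorem~\ref{thm:main}, Part 1).
\item For $m\le n^\epsilon$, the problem is $\GapL$-complete for every kernel
with at least two taps, even from a fixed start map. For one tap, as in
nearest-neighbor interpolation, it is in logarithmic space
(Theorem~\ref{thm:main}, Parts 2 and 3).
\item The polylogarithmic range is optimal unless the determinant has
threshold circuits of fixed depth and subexponential size
(Corollary~\ref{cor:threshold}). Even for one explicit family of schedules, a
uniform $\TC^0$ simulation would give $\mathsf{PSPACE}=\mathsf{CH}$
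(Corollary~\ref{cor:uniform}).
\end{itemize}

The lower bound comes from the two roles of the ratio $h_t/h_{t+1}$. Its real
value decides which tokens are read. Given that choice, its residue modulo a
prime $p$ decides the weights modulo $p$. We control the two independently. If
all sizes are congruent modulo $p$, a layer acts locally as one fixed
convolution on the left of a chosen position and another on the right. Placing
and timing these positions is enough to count paths in a graph. The argument
uses the polynomial precision allowed in \cite{kll25} and very long schedules,
so it makes no claim about deployed low-precision models.

{\bf Roadmap.} We review earlier work in Section~\ref{sec:related} and collect
background in Section~\ref{sec:pre}. Section~\ref{sec:model} defines the
problem. All complexity bounds are proved in Section~\ref{sec:complexity}, and
Section~\ref{sec:conclusion} lists what remains open.

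\section{Related Work}\label{sec:related}

\subsection{Circuit Complexity of Neural Architectures}
Constant-depth Transformers lie in uniform $\TC^0$ \cite{ms23,chi25}. The
closest results to ours extend this bound to VAR \cite{kll25} and to FlowAR
\cite{cgk25}. Both simulate one up-interpolation layer and compose a constant
number of scales. For growing depth, padded Transformers looped $O(\log^k n)$
times capture uniform $\TC^k$ \cite{ms25}. Linear recurrent networks of fixed
dimension lie in $\mathsf{PNC}^1\subseteq\mathsf L$, and some are complete for
$\mathsf{PNC}^1$ \cite{mjl26}. Those lower bounds use designed weights and put
the instance in the tokens. In ours, neither the kernel nor the start map is
available to the reduction.

\subsection{Repeated Interpolation}
Bicubic interpolation is usually implemented with the kernel of Keys
\cite{key81}. Repeating one integer ratio gives a stationary subdivision
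scheme, whose convergence and smoothness are classical subjects \cite{cdm91}.
Shocher \cite{sho26} compares library resizers along different sequences of
intermediate sizes. Our question concerns the computational power of such
sequences.

\subsection{Techniques We Build On}
The determinant remains $\GapL$-complete on planar graphs, and the parity of
paths in layered grid graphs is $\oplus\mathsf L$-complete \cite{dklm10}. Our
grid in Lemma~\ref{lem:paths} uses the idea behind such results, which is to
cross wires by cancellation. The identity $u(z)^p=u(z^p)$ is a standard tool
for additive cellular automata \cite{mow84}. The block evaluation in
Lemma~\ref{lem:tc0} goes back to Nepomnja\v{s}\v{c}i\u{\i} \cite{nep70}, and
the passage from uniform $\TC^0$ to the counting hierarchy is as in
\cite{all99}. The new step is to make a list of sizes drive an arbitrary such
computation (Lemmas~\ref{lem:cuts} and~\ref{lem:rec}).

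\section{Preliminary}\label{sec:pre}

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:classes} recalls
the complexity classes, and Section~\ref{sec:tools} states the results we
quote.

\subsection{Basic Notations}\label{sec:notation}
We write $[N]=\{1,\dots,N\}$ and index vectors from $0$. The letter $p$ always
denotes a prime, and $\F_p$ is the field with $p$ elements. A rational number
is \emph{$p$-integral} if its denominator is prime to $p$, in which case it
has a residue in $\F_p$. For a Laurent polynomial $Y$ in $z$, we let
$[z^j]Y$ be its coefficient of degree $j$. Its parts of degree below $\sigma$
and at least $\sigma$ are $[Y]_{<\sigma}$ and $[Y]_{\ge\sigma}$.

\subsection{Complexity Classes}\label{sec:classes}
$\TC^0$ consists of the functions with threshold circuits of constant depth
and polynomial size. ``Uniform'' means $\mathsf{DLOGTIME}$-uniform. A $\GapL$
function is the number of accepting paths minus the number of rejecting paths
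of a nondeterministic logarithmic-space machine running in polynomial time.
The counting hierarchy $\mathsf{CH}\subseteq\mathsf{PSPACE}$ is the union of
$\mathsf{PP},\mathsf{PP}^{\mathsf{PP}},\dots$.

Our reductions are non-adaptive uniform $\TC^0$ reductions: one uniform $\TC^0$
circuit prepares polynomially many queries, and another combines the answers.

\subsection{Basic Tools}\label{sec:tools}

\begin{lemma}[Arithmetic in $\TC^0$, \cite{hab02}]\label{lem:arith}
Iterated addition, iterated multiplication and division with remainder of
binary integers are in uniform $\TC^0$. So is Chinese remainder reconstruction
from distinct primes of polynomial magnitude.
\end{lemma}

An \emph{ordered graph} $G$ has vertices $0,\dots,\nu-1$ and a set $E$ of
edges $(a,b)$ with $a<b$. Let $\pi(G)<2^\nu$ be its number of paths from $0$
to $\nu-1$.

\begin{lemma}[Standard facts on $\GapL$, see \cite{ao96,mv97}]\label{lem:gapl}
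The entries of an iterated product of integer matrices are in $\GapL$, and the
integer determinant is $\GapL$-complete. Every $\GapL$ function equals
$\pi(G_1)-\pi(G_2)$ for ordered graphs computable from the input in uniform
$\TC^0$, namely time-stamped configuration graphs.
\end{lemma}

\section{Model Formulation}\label{sec:model}

We define one layer in Section~\ref{sec:layer}, the stack in
Section~\ref{sec:pyramid}, and the start maps for the lower bound in
Section~\ref{sec:start}.

\subsection{Up-Interpolation Layers}\label{sec:layer}

\begin{definition}[Kernel]
A kernel is a family $W=(W_s)_{s\in\Z}$ of polynomials over $\Q$, of which at
least one and only finitely many are nonzero. The indices $s$ with $W_s\ne0$
are its \emph{taps}. Let $D$ be the largest degree and $R$ the largest
absolute value of a tap.
\end{definition}

\begin{definition}[Up-interpolation]\label{def:up}
Fix a kernel, an alignment $\kappa\in\{0,\frac12,1\}$, and a padding rule that
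extends $x\in\Q^h$ to all integer indices, either by zeros or by replicating
the end entries. The $k$-th \emph{piece} of $x$ is the polynomial
\[
P_k(\xi)=\sum_s W_s(\xi-k)\,x_{k+s},
\]
and the \emph{interpolant} is $I_x(\xi)=P_{\lfloor\xi\rfloor}(\xi)$. For
$h'>h$, define the matrix $U_{h,h'}$ by
\[
(U_{h,h'}x)_i=I_x\bigl((i+\kappa)h/h'-\kappa\bigr),\qquad 0\le i<h'.
\]
The layer sends an $h\times h$ map $X$ to $U_{h,h'}XU_{h,h'}^\top$.
\end{definition}

The definition covers the following cases.
\begin{itemize}
\item The layer of \cite[Definition 4.3]{kll25}, with fractional indices
rounded down, has constant polynomials $W_s=W(s)$ for $s=-1,0,1,2$. It has
$\kappa=1$, because indices there start from $1$.
\item Nearest-neighbor interpolation has the single tap $W_0=1$ and
$\kappa=0$.
\item Bilinear interpolation has $W_0(\theta)=1-\theta$ and
$W_1(\theta)=\theta$.
\item Bicubic interpolation has $W_s(\theta)=w(\theta-s)$ on $[0,1]$ for
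$s=-1,0,1,2$. Here $w(\xi)=1-(\alpha+3)\xi^2+(\alpha+2)|\xi|^3$ for
$|\xi|\le1$ and $w(\xi)=\alpha(|\xi|-1)(|\xi|-2)^2$ for $1\le|\xi|\le2$, with
$\alpha\in\{-\frac12,-\frac34\}$.
\end{itemize}
The last two are usually run with the half-pixel alignment $\kappa=\frac12$.

\subsection{The Interpolation Pyramid}\label{sec:pyramid}

\begin{definition}[The problem $\Pyr$]
The input is a schedule $h_0<\dots<h_m$ in unary and a start map
$X_0\in\Q^{h_0\times h_0}$. The number of tokens is $n=\sum_t h_t^2$, and
$X_0$ is given with $\poly(n)$ bits over a common denominator. With
$U_t=U_{h_{t-1},h_t}$, the output is the list of maps
$X_t=U_tX_{t-1}U_t^\top$ for $t\in[m]$.
\end{definition}

This is the stack of \cite[Definition 4.9]{kll25} with one channel and with
the Transformer blocks removed. Let $\Delta$ be a common denominator of the
coefficients of $W$. Then $\Delta(2h_t)^DU_t$ is an integer matrix, computable
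in uniform $\TC^0$. We represent $X_t$ by its integer numerators over the
denominator of $X_0$ times
\begin{equation}\label{eq:den}
\prod_{\tau\in[t]}\Delta^2(2h_\tau)^{2D}\le 2^{O(m\log n)}.
\end{equation}
If $X_0=xx^\top$, then $X_t=x^{(t)}(x^{(t)})^\top$, where
$x^{(t)}=U_t\cdots U_1x$.

\subsection{Start Maps}\label{sec:start}

Some start maps are useless. For example, bilinear interpolation with
replicate padding keeps a constant map constant. We need only that the
interpolant changes its formula somewhere.

\begin{definition}[Knot]
An integer $k$ is a \emph{knot} of $x\in\Q^h$ if $P_{k-1}\ne P_k$. It is
\emph{interior} if $0<k+\kappa<h$. If $x$ and $W$ are $p$-integral, then $k$
is a \emph{knot modulo $p$} when $P_{k-1}\ne P_k$ in $\F_p[\xi]$.
\end{definition}

\begin{remark}[Examples of interior knots]\label{rem:start}
Every kernel admits a vector with an interior knot. If $S$ is the largest tap,
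take the unit vector of length $2R+3$ supported at $R+1+S$. Under either
padding it has $P_R=0\ne P_{R+1}$.

With zero padding, the single token $x=(1)$ suffices in the standard cases.
For bilinear and bicubic interpolation with $\kappa=\frac12$, it has the
interior knot $0$: the adjacent pieces are $1\pm\xi$ and
$1-(\alpha+3)\xi^2\mp(\alpha+2)\xi^3$, respectively. For the layer of
\cite{kll25}, begin the schedule with $1,2$. This turns $(1)$ into
$(W(1),W(0))$, which has the interior knot $0$ whenever
$W(1)^2+W(0)W(2)\ne2W(0)W(1)$. The cubic B-spline weights
$(\frac16,\frac23,\frac16,0)$ are an example.
\end{remark}

\section{Complexity of Scale Schedules}\label{sec:complexity}

Sections~\ref{sec:upper} and~\ref{sec:low} give upper bounds. The lower bound
has three steps. A schedule implements operators that we call cuts
(Section~\ref{sec:cuts}), cuts solve a family of linear recurrences
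(Section~\ref{sec:rec}), and those recurrences count paths
(Section~\ref{sec:paths}). Section~\ref{sec:main} assembles the result.

\subsection{Computing the Pyramid Exactly}\label{sec:upper}

\begin{lemma}[Polylogarithmically many scales in $\TC^0$]\label{lem:tc0}
For each fixed $k$, $\Pyr$ restricted to $m\le\log^k n$ is in uniform $\TC^0$.
\end{lemma}
\begin{proof}
It suffices to compute each row $i$ of each product $M_t=U_t\cdots U_1$,
because $X_t=M_tX_0M_t^\top$. Expand the row over index paths
$i=i_t,i_{t-1},\dots,i_0$. Under either padding, a path of nonzero weight
satisfies
\[
\bigl|(i_{\tau-1}+\kappa)-(i_\tau+\kappa)h_{\tau-1}/h_\tau\bigr|\le R+1 .
\]
The ratios are below $1$, so $i_\tau+\kappa$ is within $(R+1)m$ of
$(i+\kappa)h_\tau/h_t$. These windows can be located in parallel for all
$\tau$. Restricting to them leaves a product of at most $m$ matrices of
dimension $O(m)$.

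Clear denominators and split the factors into blocks of
$g=\lceil\sqrt{\log n}\rceil$. An entry of a block product is a sum of
$O(m)^g\le\poly(n)$ products, so Lemma~\ref{lem:arith} evaluates all blocks in
constant depth. After $2k$ such rounds one matrix remains. All intermediate
integers have $O(m\log n)$ bits.
\end{proof}

\begin{lemma}[Arbitrarily many scales in $\GapL$]\label{lem:upper}
The numerators output by $\Pyr$ are $\GapL$ functions. If the kernel has one
tap, they are computable in logarithmic space.
\end{lemma}
\begin{proof}
They are entries of an iterated product of integer matrices, each computable
in logarithmic space, so Lemma~\ref{lem:gapl} applies. With one tap, every row
of every $U_t$ has at most one nonzero entry. We follow the resulting index
path in logarithmic space and multiply its weights by Lemma~\ref{lem:arith}.
\end{proof}

\subsection{Computing the Pyramid at Low Precision}\label{sec:low}

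The next lemma shows that a general lower bound has to assume something about
precision.

\begin{lemma}[Coarse bilinear approximation in $\TC^0$]\label{lem:low}
Fix $k$ and a start map, and use bilinear interpolation with replicate
padding. For arbitrary schedules, all tokens can be approximated to additive
error $1/\log^k n$ in uniform $\TC^0$.
\end{lemma}
\begin{proof}
Since $X_t=M_tX_0M_t^\top$ and $M_t$ has entries in $[0,1]$, it suffices to
approximate $x^{(t)}$ for a unit vector $x$. Put
$J_t(r)=I_{x^{(t)}}(rh_t-\kappa)$. This function is constant on each side of
the interval $[\kappa/h_t,\,1-(1-\kappa)/h_t]$, and these intervals increase
with $t$. Hence $J_t$ is the linear interpolant of $J_{t-1}$ on the whole grid
$(\Z+\kappa)/h_t$. In particular, every $J_t$ is $h_0$-Lipschitz.

Moreover, $J_t(r)=\mathbb E\,J_{t-1}(r')$, where $r'$ is the unbiased random
rounding of $r$ to that grid. Successive roundings form a martingale whose
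steps have variance at most $1/(4h_t^2)$. For an integer $H\ge h_0$, let
$\tau$ be the last scale with $h_\tau\le H$. Then for $t>\tau$,
\[
|J_t(r)-J_\tau(r)|\le h_0\Bigl(\sum_{h>H}\frac1{4h^2}\Bigr)^{1/2}
\le\frac{h_0}{2\sqrt H}.
\]
Take $H$ to be a large constant times $\log^{2k}n$. Since $\tau\le H$, the
circuit of Lemma~\ref{lem:tc0} computes the first $\tau$ scales in size
$\poly(n)$. For the later scales we sample $J_\tau$.
\end{proof}

\subsection{Computing Cuts with a Schedule}\label{sec:cuts}

From now on, fix a kernel with at least two taps and a vector
$x\in\Q^{h_0}$ with an interior knot $k_*$. Implied constants depend only on
these. Let $S$ be the largest tap and $S-e$ the smallest, so $e\ge1$. Choose
an integer $c_0\ge1$ such that $W_s(\ell)\ne0$ for every tap $s$ and every
$\ell\in\{\pm c_0,\pm c_0+1\}$.

Call $p$ \emph{good} if $p>2D+2$, $p\nmid h_0$, both $W$ and $x$ are
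$p$-integral, the values $W_s(\ell)$ just listed are nonzero modulo $p$, and
$k_*$ is a knot modulo $p$. All but finitely many primes are good.

\begin{definition}[Cut]
For a good prime $p$ and $c\in\{\pm c_0\}$, define polynomials over $\F_p$ by
\[
u(z)=\sum_sW_s(c)\,z^{S-s},\qquad v(z)=z\sum_sW_s(c+1)\,z^{S-s}.
\]
Thus $u(0)\ne0$, $\deg u=e$ and $v(0)=0$. The \emph{cut at $\sigma$} is the
linear operator
\[
K_\sigma Y=[uY]_{<\sigma}+[vY]_{\ge\sigma}.
\]
It acts on Laurent polynomials over $\F_p$, and also on $\F_p[z]/(z^N)$.
\end{definition}

We measure positions from the knot. Let $\omega=(k_*+\kappa)/h_0\in(0,1)$. In
a vector of size $h$, the \emph{offset} of a point $\xi$ is
$\xi+\kappa-\omega h$. The knot $k_*$ of $x$ has offset $0$. By
Definition~\ref{def:up}, the entry at offset $y$ in size $h'$ samples the
interpolant at offset $yh/h'$ in size $h$. For odd $\lambda$, integer points
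have offsets in $\Z$ at size $h_0\lambda$, and offsets in $\Z-\omega$ at size
$h_0\lambda+1$.

\begin{lemma}[Knots survive enlargement]\label{lem:knot}
Let $B=2D+e+R+4$, let $p$ be good, and suppose $p\nmid hh'$ and $h'\ge Bh$.
Let a $p$-integral vector of size $h$ have a knot modulo $p$ at offset $y$,
and let $x'$ be its image under $U_{h,h'}$. Assume that offset $yh'/h$ lies
inside $x'$, at distance at least $B$ from both ends. Then within distance $B$
of this offset there are
\begin{itemize}
\item Part 1. a knot of $x'$ modulo $p$;
\item Part 2. for either choice of $c$, an index $i$ with
$[z^i]\bigl((v-u)\sum_jx'_jz^j\bigr)\ne0$ in $\F_p$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $i_0$ be the first index whose sample point is at or beyond the knot.
Compose the two pieces adjacent to the knot with the map
$i\mapsto(i+\kappa)h/h'-\kappa$, which is invertible modulo $p$. This gives
distinct polynomials $A,A'$ over $\F_p$ of degree at most $D$, such that
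$x'_i\equiv A(i)$ for $i_0-2D-e-2\le i<i_0$ and $x'_i\equiv A'(i)$ for
$i_0\le i\le i_0+D$. Let $i_*\le i_0+D$ be the first index from $i_0$ on at
which $A$ and $A'$ differ.

Consider an expression $\Phi(i)=\sum_{l=0}^{e+1}w_l(i)\,x'_{i-l}$, where each
$w_l$ is a polynomial in $i$ of degree at most $D$ with coefficients in
$\F_p[\xi]$, and $w_0(i)\ne0$ for all $i$. Replacing $x'_j$ by $A(j)$ gives a
polynomial $\Phi_A$ of degree at most $2D$ in $i$. It agrees with $\Phi$ at
the $2D+1$ indices before $i_*$, which are distinct modulo $p$, and it differs
from $\Phi$ at $i_*$. If $\Phi$ vanishes at those $2D+1$ indices, then
$\Phi_A=0$ and so $\Phi(i_*)\ne0$. In either case $\Phi$ is nonzero somewhere
in $[i_*-2D-1,i_*]$.

For Part 1, take $\Phi(i)=P_{i-S}-P_{i-S-1}$, formed from the pieces of $x'$.
Here $w_0(i)=W_S(\xi-i+S)$. For Part 2, take $w_l=[z^l](v-u)$. Here
$w_0=-u(0)$.
\end{proof}

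\begin{lemma}[Schedules implement cuts]\label{lem:cuts}
Given a good prime $p$, an integer $N$ and $\sigma_1,\dots,\sigma_T\in[N]$,
all in unary, a uniform $\TC^0$ circuit computes
\begin{itemize}
\item a value $c\in\{\pm c_0\}$;
\item two schedules starting at $h_0$, with $m=T+3$ and sizes $\poly(p,N,T)$,
all prime to $p$;
\item a window of $N$ consecutive indices in each of the two final vectors
$x^{(m)}$.
\end{itemize}
The difference between the contents of the two windows, read as an element of
$\F_p[z]/(z^N)$, is $K_{\sigma_T}\cdots K_{\sigma_1}\zeta$ for some nonzero
constant $\zeta\in\F_p$.
\end{lemma}
\begin{proof}
Let $\Lambda=p\,(2C(T+N)+1)$, where $C$ is a sufficiently large integer
constant. Implied constants below do not depend on $C$. Write
$\langle a\rangle$ for the least integer that is at least $a$ and congruent to
$1$ modulo $2p$.

{\bf Step 1: moving the knot to distance $\Theta(\Lambda)$.}
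Both schedules begin with
\[
h_0,\qquad h_1=h_0\Lambda^3+1,\qquad h_2=h_0\langle\Lambda^4\rangle .
\]
These sizes are prime to $p$, and $h_2/h_1=\Theta(\Lambda)$. By Part 1 of
Lemma~\ref{lem:knot}, $x^{(1)}$ has a knot modulo $p$ at an offset $y_1$ with
$|y_1|\le B$. Since $y_1\in\Z-\omega$, we also have
$|y_1|\ge\min(\omega,1-\omega)$. Give $c$ the sign of $y_1$. Part 2 now yields
an integer offset $b_0$ in $x^{(2)}$, with the sign of $c$ and
$|b_0|=\Theta(\Lambda)$, such that
\begin{equation}\label{eq:zeta}
\zeta:=[z^0]\bigl((v-u)Y_0\bigr)\ne0 .
\end{equation}
Here $Y_0$ is the Laurent polynomial over $\F_p$ whose $j$-th coefficient is
the entry of $x^{(2)}$ at offset $b_0+j$.

{\bf Step 2: the remaining sizes.}
Put $\sigma_0=0$ for the first schedule and $\sigma_0=1$ for the second.
Define
\[
b_t=b_0+t(c-S),\qquad
\epsilon_t=\frac{c}{b_{t+1}+\sigma_t-\frac12},\qquad
\lambda_t=\Bigl\langle\Lambda^4\prod_{0\le\tau<t}(1-\epsilon_\tau)^{-1}
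\Bigr\rangle,
\]
and let $h_{t+2}=h_0\lambda_t$ for $0\le t\le T+1$. Since $T+N\le\Lambda/C$,
each $\epsilon_t$ is positive and $\Theta(1/\Lambda)$, and
$\lambda_t=\Theta(\Lambda^4)$. Rounding changes $\lambda_t$ by less than
$2p\le\Lambda$. Therefore $\delta_t=1-\lambda_t/\lambda_{t+1}$ satisfies both
\begin{equation}\label{eq:delta}
\delta_t=\epsilon_t+O(\Lambda^{-3})
\qquad\text{and}\qquad
\delta_t\equiv0\pmod p .
\end{equation}
In particular $\delta_t>0$, so the sizes strictly increase.

{\bf Step 3: the action of one layer.}
Let $Y_t$ have as its $j$-th coefficient the entry of $x^{(t+2)}$ at offset
$b_t+j$, reduced modulo $p$. Take $0\le t\le T$ and $|j|\le(e+1)(T+N)$, and
put $y=b_{t+1}+j$. The entry of $x^{(t+3)}$ at offset $y$ samples $x^{(t+2)}$
at offset $y-\delta_ty$. These offsets are $O(\Lambda)$ and the ends are at
distance $\Omega(\Lambda^4)$, so padding plays no role. The sample point has
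integer part $y-\ell$ and fractional part $\ell-\delta_ty$, where
$\ell=\lceil\delta_ty\rceil$.

The first relation in \eqref{eq:delta} gives
\[
\delta_ty=c+\epsilon_t\bigl(j-\sigma_t+\tfrac12\bigr)+O(\Lambda^{-2}).
\]
The middle term has absolute value between $\Omega(1/\Lambda)$ and $O(1/C)$.
Hence $\ell=c$ if $j<\sigma_t$, and $\ell=c+1$ if $j\ge\sigma_t$. The second
relation in \eqref{eq:delta} shows that the fractional part is congruent to
$\ell$ modulo $p$. Tap $s$ reads offset $y-\ell+s=b_t+j-(\ell-c)-(S-s)$, so
\begin{equation}\label{eq:step}
[z^j]Y_{t+1}=\sum_sW_s(\ell)\,[z^{\,j-(\ell-c)-(S-s)}]Y_t
=[z^j]K_{\sigma_t}Y_t .
\end{equation}

{\bf Step 4: subtracting the two runs.}
Coefficient $j$ of $K_\sigma Y$ depends only on coefficients $j-e-1,\dots,j$
of $Y$. The range of $j$ in \eqref{eq:step} is therefore wide enough to
conclude that $Y_{T+1}$ agrees with $K_{\sigma_T}\cdots K_{\sigma_0}Y_0$ in
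degrees $0,\dots,N-1$. We take the windows at offsets
$b_{T+1},\dots,b_{T+1}+N-1$. The two runs share $Y_0$, and
$K_0Y_0-K_1Y_0=\zeta$ by \eqref{eq:zeta}. Linearity gives the stated
difference.

Finally, $y_1$, $c$ and $b_0$ are found by evaluating two layers and testing
constantly many candidates. Each $\lambda_t$ is obtained from an iterated
product and a division, in parallel for all $t$. By Lemma~\ref{lem:arith}, the
construction is in uniform $\TC^0$.
\end{proof}

\subsection{Computing Recurrences with Cuts}\label{sec:rec}

After a change of variables, a cut rewrites one coefficient and preserves all
earlier ones. The time at which we cut selects the rule for the new
coefficient.

\begin{lemma}[Cuts solve recurrences]\label{lem:rec}
Let $N>1$ be a power of $p$, let $j_1,\dots,j_{N-1}\in\{0,\dots,N-1\}$, and
let $T=(N-1)N$. For $0\le t<T$, set $\sigma_{t+1}=i$ if $t=(i-1)N+j_i$ for
some $i\in[N-1]$, and $\sigma_{t+1}=N$ otherwise. Then for any nonzero
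$\zeta\in\F_p$, the element
\[
f=(v-u)\,K_{\sigma_T}\cdots K_{\sigma_1}\zeta\ \in\ \F_p[z]/(z^N)
\]
has a nonzero constant term and satisfies
\begin{equation}\label{eq:rec}
[z^i]\bigl(u^{j_i}f\bigr)=0\qquad\text{for all }i\in[N-1].
\end{equation}
\end{lemma}
\begin{proof}
We work in $\F_p[z]/(z^N)$, where $u$ is invertible and $u^N=u(z^N)=u(0)$. Let
$Z_t=K_{\sigma_t}\cdots K_{\sigma_1}\zeta$ and $g_t=(v-u)Z_t$, and write
$\sigma=\sigma_{t+1}$. Then $Z_{t+1}=uZ_t+[g_t]_{\ge\sigma}$. Multiplying by
$v-u$ gives
\[
g_{t+1}=u\,[g_t]_{<\sigma}+v\,[g_t]_{\ge\sigma}.
\]
Put $f^{(t)}=u^{-t}g_t$. Since $v(0)=0$,
\[
u^tf^{(t+1)}\equiv\bigl[u^tf^{(t)}\bigr]_{<\sigma}\pmod{z^{\sigma+1}}.
\]
It follows that $f^{(t+1)}\equiv f^{(t)}\pmod{z^\sigma}$, and that
$[z^\sigma](u^tf^{(t+1)})=0$ if $\sigma<N$.

At time $t=(i-1)N+j_i$ we have $\sigma=i$ and $u^t=u(0)^{i-1}u^{j_i}$, so
$f^{(t+1)}$ satisfies the $i$-th equation of \eqref{eq:rec}. All later cuts
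are at positions above $i$ and preserve this equation. No cut changes the
constant term $-u(0)\zeta$. Finally, $u^T=u(0)^{N-1}=1$, so $f^{(T)}=f$.
\end{proof}

\subsection{Computing Path Counts with Recurrences}\label{sec:paths}

Four exponents suffice. They act as four local rules on a two-dimensional
grid.

\begin{lemma}[Recurrences count paths]\label{lem:paths}
Let $G$ be an ordered graph on $\nu$ vertices, let $q$ be the least power of
$p$ above $2e\nu$, and let $N=q^2$. Write $u=u_0+\dots+u_ez^e$ and
$\gamma=-u_e/u_0$. From $G$ and $p$ alone, one can compute in uniform $\TC^0$
exponents $j_i\in\{0,1,q,q+1\}$ and an index $i_*<N$ such that every solution
$f=\sum_if_iz^i$ of \eqref{eq:rec} with $f_0\ne0$ satisfies
\[
f_{i_*}/f_0=\gamma^{4\nu-3}\,\pi(G)\quad\text{in }\F_p .
\]
\end{lemma}
\begin{proof}
For $0\le r,s<2\nu$, place cell $(r,s)$ at index $e(rq+s)<N$. At every other
index take $j_i=0$, which forces $f_i=0$. Define
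$F(r,s)=\gamma^{-r-s}f_{e(rq+s)}/f_0$, and let $F=0$ when a coordinate is
negative. Thus $F(0,0)=1$.

Since $u^q=u(z^q)$, each of the four equations at cell $(r,s)$ involves only
indices $e(rq+s)-lq-l'$ with $0\le l,l'\le e$. If such an index is the cell
$(r',s')$, then $(er-er'-l)q=es'-es+l'$. The right side has absolute value at
most $2e\nu<q$, so both sides vanish. Hence $l,l'\in\{0,e\}$ and
$(r',s')=(r-l/e,\,s-l'/e)$. The equations therefore reduce to the following
rules, which we assign as shown.
\[
\begin{array}{c|l|l}
j_i&\text{value of }F(r,s)&\text{cells}\\ \hline
0&0&r,s\text{ both odd, and }(1,0)\\
1&F(r,s-1)&(2a,2a+1)\\
q&F(r-1,s)&(2a+1,2b)\text{ with }(a,b)\in E\\
q+1&F(r,s-1)+F(r-1,s)-F(r-1,s-1)&\text{all others except }(0,0)
\end{array}
\]

Let $\pi_a$ count the paths from $0$ to $a$. Row $2a$ will carry $\pi_a$ to
the right, while column $2b$ accumulates $\pi_b$. Put $H(a,b)=\pi_a$ if
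$b\ge a$ and $H(a,b)=0$ otherwise, and put
$V(a,b)=\sum_{a'\le a,\ (a',b)\in E}\pi_{a'}$. We claim that
\[
F(2a,2b+1)=H(a,b),\qquad F(2a+1,2b)=V(a,b).
\]
This is immediate for $(a,b)=(0,0)$. For the other pairs we use induction in
lexicographic order. The fourth rule gives
\[
F(2a,2b)=H(a,b-1)+V(a-1,b).
\]

Consider the cell to its right. If $b=a$, it copies this value, which is
$V(a-1,a)=\pi_a$. If $b\ne a$, it subtracts $F(2a-1,2b)=V(a-1,b)$ and is left
with $H(a,b-1)=H(a,b)$.

Consider the cell below. If $(a,b)\in E$, it copies the value, which is
$\pi_a+V(a-1,b)=V(a,b)$. Otherwise it subtracts $F(2a,2b-1)=H(a,b-1)$ and is
left with $V(a-1,b)=V(a,b)$.

This proves the claim. Take $i_*$ to be the index of cell $(2\nu-2,2\nu-1)$.
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Complexity of repeated up-interpolation]\label{thm:main}
Fix a kernel, an alignment and a padding rule.
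\begin{itemize}
\item Part 1. For every fixed $k$, $\Pyr$ restricted to $m\le\log^kn$ is in
uniform $\TC^0$.
\item Part 2. For arbitrary $m$, the numerators of all tokens are in $\GapL$.
If the kernel has one tap, they are computable in logarithmic space.
\item Part 3. If the kernel has at least two taps, $\Pyr$ is $\GapL$-hard
under non-adaptive uniform $\TC^0$ reductions. This holds even when
$m\le n^\epsilon$ and $X_0=xx^\top$, for any fixed $\epsilon>0$ and any fixed
vector $x$ with an interior knot.
\end{itemize}
In particular, hardness holds from a single token in the cases listed in
Remark~\ref{rem:start}.
\end{theorem}
\begin{proof}
Parts 1 and 2 are Lemmas~\ref{lem:tc0} and~\ref{lem:upper}. For Part 3, by
Lemma~\ref{lem:gapl} it suffices to compute $\pi(G)$ for an ordered graph on
$\nu$ vertices.

We first recover the vector $x^{(m)}$ from the answer to a query. If $X_m=0$,
then $x^{(m)}=0$. Otherwise every $X_t$ is nonzero, and its first nonzero
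column is $r_t=\beta_tx^{(t)}$ for some $\beta_t\ne0$. The identity
$U_tr_{t-1}=(\beta_{t-1}/\beta_t)\,r_t$ gives all consecutive ratios in
parallel, and $\beta_0$ is known. An iterated product gives $\beta_m$. Exact
division then gives the numerators of $x^{(m)}$ over
$\prod_{t\in[m]}\Delta(2h_t)^D$. All of this is in uniform $\TC^0$.

Now let $p$ be a good prime. Lemma~\ref{lem:paths} turns $G$ into exponents,
Lemma~\ref{lem:rec} turns them into cuts, and Lemma~\ref{lem:cuts} turns the
cuts into two schedules with $\poly(\nu,p)$ tokens. Query both schedules and
recover the final vectors. Subtract their windows modulo $p$ and multiply by
$v-u$. The result $f$ solves \eqref{eq:rec} with $f_0\ne0$, so
\[
\pi(G)\equiv\gamma^{3-4\nu}f_{i_*}/f_0\pmod p .
\]

Do this in parallel for the first $\nu$ good primes. They are $O(\nu^2)$, so
they can be listed in uniform $\TC^0$, and their product exceeds $2^\nu$.
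Chinese remaindering gives $\pi(G)$. To ensure $m\le n^\epsilon$, append to
each schedule one scale of sufficiently large polynomial size and ignore its
map.
\end{proof}

Since $\pi(G)>0$ expresses reachability, bilinear or bicubic resizing along a
given schedule is not in logarithmic space unless $\mathsf L=\mathsf{NL}$.

\begin{remark}[Polynomial precision suffices for hardness]
By \eqref{eq:den}, approximations with additive error $2^{-C'm\log n}$, for a
suitable constant $C'$, can be rounded to the exact tokens. Each layer has
bounded $\ell_\infty$ operator norm, so rounding errors grow by a factor of at
most $2^{O(m)}$. Part 3 therefore also applies to floating-point evaluation
with $\Theta(m\log n)$ bits and a large enough constant, provided the integer
parts of the sample points are computed exactly.
\end{remark}

In the two corollaries, the kernel has at least two taps.

\begin{corollary}[The polylogarithmic range is conditionally optimal]
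\label{cor:threshold}
Suppose $\log\mu(n)/\log\log n\to\infty$. If $\Pyr$ restricted to
$m\le\mu(n)$ is in $\TC^0$, even non-uniformly, then the determinant on inputs
of length $\ell$ has threshold circuits of constant depth and size
$2^{\ell^{o(1)}}$.
\end{corollary}
\begin{proof}
The reduction produces schedules with $\poly(\ell)$ scales. For every fixed
$\eta>0$, the values $\mu(n)$ with $n\ge2^{\ell^\eta}$ eventually exceed every
polynomial in $\ell$. Appending one scale of size $2^{\ell^{o(1)}}$ thus
achieves $m\le\mu(n)$. Answer the queries with the assumed circuits.
\end{proof}

When the schedule is fixed for each input size, the stack is a linear map
whose coefficients can be wired into the circuit. The difficulty then lies in
constructing that circuit.

\begin{corollary}[Fixed schedules and uniformity]\label{cor:uniform}
There is a sequence of schedules $\mathcal H_M$, computable from $1^M$ in
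uniform $\TC^0$, such that the maps $X_0\mapsto(X_1,\dots,X_m)$ along
$\mathcal H_M$ have constant-depth threshold circuits of size $\poly(M)$, but
have no uniform such circuits unless $\mathsf{PSPACE}=\mathsf{CH}$.
\end{corollary}
\begin{proof}
Fix a good prime and a deterministic linear-space machine for the
$\mathsf{PSPACE}$-complete language $\mathsf{QBF}$. For an integer $J$ with
binary expansion $1w$, let $G_J$ be the time-stamped configuration graph on
input $w$. It has $\poly(J)$ vertices and is computable from $1^J$ in uniform
$\TC^0$. Moreover, $\pi(G_J)$ is $1$ if $w\in\mathsf{QBF}$ and $0$ otherwise.
Let $\mathcal H_{2J}$ and $\mathcal H_{2J+1}$ be the two schedules built for
$G_J$ and this prime.

The resulting linear maps have coefficients of $\poly(M)$ bits that depend
only on $M$, which gives the non-uniform circuits. Suppose uniform circuits
exist. Feed them $xx^\top$ and decode as in Theorem~\ref{thm:main}. This puts
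$\{1^J:w\in\mathsf{QBF}\}$ in uniform $\TC^0$, so it is defined by a
first-order sentence with majority quantifiers and the $\mathsf{BIT}$
predicate \cite{bis90}. On input $1^J$, the quantifiers range over
$O(|w|)$-bit numbers and the atomic predicates take time $\poly(|w|)$. Hence
$\mathsf{QBF}\in\mathsf{CH}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The up-interpolation layers of VAR can be evaluated in constant depth for
polylogarithmically many scales. With polynomially many scales, the list of
sizes alone can encode a determinant, for every kernel that mixes two or more
tokens. Two cases remain open. For nearest-neighbor interpolation we have a
logarithmic-space algorithm, but neither a $\TC^0$ algorithm nor a matching
lower bound. For bilinear interpolation from a fixed start map with replicate
padding, error $1/\poly(\log n)$ is easy and error $2^{-n^\epsilon}$ is hard,
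and we do not know the complexity at error $1/\poly(n)$.

\end{document}
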